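\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{asp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for the Subspace\\
Quasi-Newton Method with Gradient Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subspace quasi-Newton method of Miyaishi, Nozawa, Poirion and Takeda
minimizes a function of $n$ variables using a $d$-dimensional Gaussian sketch of
the gradient. Its convergence proof rests on two concentration theorems for
random matrices. We give a proof that needs neither. The one random quantity that
matters is a squared cosine, and a symmetry argument shows that its mean is
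exactly $d/(n+d-1)$. The nonconvex, convex and Polyak--\L{}ojasiewicz rates follow
in a few lines. All constants are explicit, and the factor $(n/d)^2$ in the
iteration complexity improves to $n/d$. We also recover both finite-difference
theorems without concentration inequalities.
\end{abstract}

\section{Introduction}

Many problems in machine learning and simulation take the form
\[
  \min_{x\in\R^n} f(x),
\]
where $f$ is smooth, possibly nonconvex, and has so many variables that only a few
directional derivatives can be afforded at each iteration. A subspace method
looks for the next iterate among the points $x_k+P_ky$, $y\in\R^m$, for some
$P_k\in\R^{n\times m}$ with $m\ll n$. Its progress depends on how much of
$\nabla f(x_k)$ the columns of $P_k$ capture.

\paragraph{Existing works}
Lee, Wang and Lin \cite{LWL} make the gradient itself a column of $P_k$. Miyaishi,
Nozawa, Poirion and Takeda \cite{MNPT} avoid the full gradient by using instead the
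unit vector $u_k$ in the direction $Q_kQ_k^\top\nabla f(x_k)$, where
$Q_k\in\R^{n\times d}$ is Gaussian. Their main result \cite[Theorem~5]{MNPT} is an
$O(1/\sqrt{k})$ bound on the expected smallest gradient norm. It has convex and
Polyak--\L{}ojasiewicz (PL) counterparts \cite[Theorems~6, 7]{MNPT} and
finite-difference versions \cite[Theorems~8, 9]{MNPT}. The proofs, which are the
only ones we know, use concentration of $\|Q_k^\top\nabla f(x_k)\|$ and a tail
bound for the operator norm of $Q_k$.

\paragraph{Motivation}
These theorems are statements about expectations, so tail bounds ought to be
unnecessary. On every realization, the line search decreases $f$ by at least a
fixed multiple of $(u_k^\top\nabla f(x_k))^2$. It is enough to know the mean of
this number, and the mean can be found by counting.

\paragraph{Contribution}
The paper does two things.

(1) We prove \cite[Theorems~5--7]{MNPT} for the same algorithm, under the same
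hypotheses and with better constants. One elementary identity,
Lemma~\ref{lem:cos}, replaces both concentration theorems and the split into good
and bad events (Table~\ref{tab}). The complete proof is in
Appendices~\ref{app:step}--\ref{app:exact} and invokes no result of \cite{MNPT}.

(2) We prove \cite[Theorems~8, 9]{MNPT} along the same lines, again with better
constants, and without the restriction $c<1/2$ on the Armijo parameter.

\section{Related Work}

\subsection{Existing Analysis of the Subspace Quasi-Newton Method}
For $g=\nabla f(x_k)$, the analysis in \cite{MNPT} starts from
\[
  u_k^\top g=\frac{\|Q_k^\top g\|^2}{\|Q_kQ_k^\top g\|}
  \ \ge\ \frac{\|Q_k^\top g\|^2}{\|Q_kQ_k^\top\|\,\|g\|}
\]
and controls the numerator and the denominator separately, using results from
\cite{FPT,Ver}. This inequality is what brings in the operator norm. It also loses
a factor of order $\sqrt{n/d}$, because $g$ is fixed before $Q_k$ is drawn and is
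typically far from a top eigenvector. We keep the ratio intact. Our
deterministic steps, namely the Armijo bound and the passage from a one-step
decrease to a rate, are the standard ones \cite{Nes,NW}, also used in
\cite{LWL,MNPT}. We prove them in full.

\subsection{Random Subspace Gradient-based Methods}
For $d$ \emph{orthonormal} random directions the mean squared cosine is $d/n$; see
for example \cite[Proposition~2]{MMGS}. This fact underlies the analyses of Random
Pursuit \cite{SMG} and stochastic subspace descent \cite{KBDT}.
Lemma~\ref{lem:cos} is its analogue for Gaussian directions that are not
orthogonalized. The conditioning in its proof is classical: it is the first step
of the Bartlett decomposition of a Wishart matrix \cite{Wij}. The number
$d/(n+d-1)$ also arises in \cite{CDPSZ}, as a ratio of moments for an estimator
built from independent unit directions.

The closest recent work is that of Omiya, Poirion and Takeda \cite{OPT} on sketched
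gradient descent with line search for convex functions. They bound the decrease
on each realization by a random ratio, and then estimate its mean from two moments
of the sketch \cite[Lemma~4.6]{OPT}. With exact derivatives we need no moment
computation. With finite differences we use the same two-moment idea, together
with Gaussian estimates of the kind found in \cite{BCCS,NS}.

\section{Analyzed Method}

We recall the method of \cite{MNPT}. That paper takes $d\ll n$; we assume only
$1\le d<n$. Vectors carry the Euclidean norm and matrices the operator norm. We
write $[w]:=w/\|w\|$ for $w\ne0$, and $[0]:=0$.

\begin{table}[t]
\caption{Ingredients and outcome of the two proofs for exact subspace gradients.}
\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
 & \cite{MNPT} & This paper\\
\midrule
Concentration of $\|Q^\top g\|$ & used & not used\\
Tail bound for $\|QQ^\top\|$ & used & not used\\
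Split into good and bad events & used & not used\\
Unspecified constants & two & none\\
Dimension factor in the iteration bound & $(n/d)^2$ & $n/d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Randomly Projected Gradient and Construction of $P_k$}
Let $Q_0,Q_1,\dots\in\R^{n\times d}$ be independent matrices with independent
$N(0,1)$ entries, and put $u_k:=[Q_kQ_k^\top\nabla f(x_k)]$. The columns of $P_k$
are the $m/2$ most recent pairs $[x_j],u_j$, completed by fixed unit vectors
during the first iterations. We use only that
\begin{equation}\label{eq:P}
  \text{each column of $P_k$ has norm at most $1$, and the last column is $u_k$.}
\end{equation}

\subsection{Approximate Hessian Inverse Matrix}
The symmetric matrix $H_{k+1}\in\R^{m\times m}$ is obtained from $H_k$ by a BFGS
update in the subspace, after which the eigenvalues are clipped to a given interval
$[M_1,M_2]\subset(0,\infty)$. We use only that
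\begin{equation}\label{eq:H}
  M_1I_m\preceq H_k\preceq M_2I_m.
\end{equation}
When the BFGS formula is undefined, any rule that preserves \eqref{eq:H} will do.

\subsection{Algorithm}

\begin{algorithm}[ht]
\caption{Subspace quasi-Newton method of \cite{MNPT}}
\label{alg}
Input: $x_0\in\R^n$, $H_0$ satisfying \eqref{eq:H}, and $\beta,c\in(0,1)$.
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State Draw $Q_k$, and form $u_k$ and $P_k$.
\State $v_k\gets P_k^\top\nabla f(x_k)$ and $s_k\gets-P_kH_kv_k$.
\State Let $\alpha_k$ be the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
       $f(x_k+\alpha s_k)\le f(x_k)-c\alpha\,v_k^\top H_kv_k$.
\State $x_{k+1}\gets x_k+\alpha_ks_k$, and form $H_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following assumption is in force throughout.

\begin{asp}\label{asp}
The gradient of $f$ is $L$-Lipschitz for some $L>0$, and $f^*:=\inf f$ is finite.
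\end{asp}

The line search in Algorithm~\ref{alg} gives the following decrease, whatever the
value of $Q_k$. Proofs are collected in Appendix~\ref{app}.

\begin{lem}\label{lem:step}
Let $\bar\alpha:=\min\bigl(1,\frac{2\beta(1-c)}{mM_2L}\bigr)$. For every $k$ we
have $\alpha_k\ge\bar\alpha$ and
\[
  f(x_k)-f(x_{k+1})\ \ge\ c\bar\alpha M_1\bigl(u_k^\top\nabla f(x_k)\bigr)^2.
\]
\end{lem}

\section{Global Convergence Rate}

One fact about Gaussian matrices turns Lemma~\ref{lem:step} into a rate.

\begin{lem}\label{lem:cos}
Let $Q\in\R^{n\times d}$ have independent $N(0,1)$ entries, let $g\in\R^n$ be
fixed, and let $u=[QQ^\top g]$. Then
\[
  \E\bigl[(u^\top g)^2\bigr]=\frac{d}{n+d-1}\,\|g\|^2.
\]
\end{lem}

\subsection{Exact Subspace Gradient Computation}
Set
\[
  \gamma:=c\bar\alpha M_1\,\frac{d}{n+d-1}.
\]

\begin{theorem}[Main theorem]\label{thm:nonconvex}
For every $x_0$, Algorithm~\ref{alg} satisfies $\E\|\nabla f(x_k)\|\to0$ and, for
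all $k\ge0$,
\[
  \E\Bigl[\min_{0\le j\le k}\|\nabla f(x_j)\|\Bigr]
  \le\sqrt{\frac{f(x_0)-f^*}{\gamma\,(k+1)}}.
\]
\end{theorem}

\begin{theorem}\label{thm:convex}
Let $f$ be convex, and suppose that every $x$ with $f(x)\le f(x_0)$ lies within
distance $R_0<\infty$ of a minimizer. Then, for all $k\ge0$,
\[
  \E[f(x_k)-f^*]\le\frac{LR_0^2}{2+L\gamma k}.
\]
\end{theorem}

\begin{theorem}\label{thm:PL}
Suppose that $\|\nabla f(x)\|^2\ge2\sigma(f(x)-f^*)$ for some $\sigma>0$ and all
$x$. Then, for all $k\ge0$,
\[
  \E[f(x_k)-f^*]\le(1-2\sigma\gamma)^k\,(f(x_0)-f^*).
\]
\end{theorem}

Theorems~5--7 of \cite{MNPT} are these three statements with $d/(n+d-1)$ replaced by
\[
  \theta:=p(\eta)\Bigl(\frac{(1-\eta)d}{\mathcal Cn}\Bigr)^2,\qquad \eta\in(0,1).
\]
Here $p(\eta)<1$ is a lower bound on a probability, and must be positive for the
bounds to have content. The absolute constant $\mathcal C$ is any number such that
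$\|QQ^\top\|\le\mathcal Cn$ with probability at least $1-2e^{-d}$ for all $d<n$.
Every such number is at least $2$ (Appendix~\ref{app:const}), so
\begin{equation}\label{eq:compare}
  \theta\le\frac{d^2}{4n^2}\le\frac{d}{4n}\le\frac{d}{n+d-1}.
\end{equation}
Thus our theorems imply those of \cite{MNPT}, for every $\eta$.

\subsection{Subspace Gradient Approximation by Finite Difference}
For a matrix $A$ with columns $a_i$, let $\nabla_{A,\varepsilon}f(x)$ be the vector
with entries
\[
  \frac{f(x+\varepsilon a_i)-f(x-\varepsilon a_i)}{2\varepsilon}.
\]
Given deterministic precisions $\varepsilon_k>0$, the finite-difference method
\cite[Algorithm~2]{MNPT} is Algorithm~\ref{alg} with
\[
  u_k:=[Q_k\nabla_{Q_k,\varepsilon_k}f(x_k)],\qquad
  v_k:=\nabla_{P_k,\varepsilon_k}f(x_k),
\]
and with finite differences in the BFGS update. Properties \eqref{eq:P} and
\eqref{eq:H} still hold. The line search may now reject every trial step, for
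instance when $x_k$ is a minimizer and $v_k\neq0$. This case is left unspecified
in \cite{MNPT}, and we take the limiting value $\alpha_k=0$. Set
\[
  \gamma':=c\bar\alpha M_1\frac{d}{4n},\qquad
  \kappa:=\frac{\sqrt{mM_2/M_1}}{1-c},\qquad
  K':=L\Bigl(n+2+\sqrt{\tfrac{2n}{d}}\,\bigl(\kappa+\tfrac12\bigr)\Bigr).
\]

\begin{theorem}\label{thm:fdnonconvex}
For every $x_0$ and all $k\ge0$, the finite-difference method satisfies
\[
  \E\Bigl[\min_{0\le j\le k}\|\nabla f(x_j)\|\Bigr]
  \le\sqrt{\frac{2(f(x_0)-f^*)}{\gamma'(k+1)}
  +\frac{2K'^2}{k+1}\sum_{j=0}^k\varepsilon_j^2}.
\]
In particular, the left side is $O(1/\sqrt k)$ if $\sum_j\varepsilon_j^2<\infty$.
\end{theorem}

\begin{theorem}\label{thm:fdconvex}
Let $f$ and $R_0$ be as in Theorem~\ref{thm:convex}. If $0\le j\le k$ and
$\varepsilon_i\le\varepsilon$ for all $i\ge j$, then the finite-difference method
satisfies
\[
  \E[f(x_k)-f^*]\le\frac{LR_0^2}{2+L\gamma'(k-j)}+R_0K'\varepsilon.
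\]
In particular, the left side is $O(1/k)$ if $\varepsilon_k=O(1/k)$.
\end{theorem}

Theorems~8 and~9 of \cite{MNPT} assume $c<1/2$, use a step-size bound no larger
than $\bar\alpha$, and involve
\[
  K:=L\max\Bigl(\frac{4\sqrt d\,\mathcal Cn}{1-\eta},\
  \frac{6\mathcal Cnm^2}{d}\Bigl(\frac{M_2}{M_1c}+1\Bigr)\Bigr).
\]
Their Theorem~8 has $36/(c\bar\alpha M_1\theta)$ and $K^2$ in place of our
$2/\gamma'$ and $2K'^2$. Their Theorem~9 has $j=0$, with $c\bar\alpha M_1\theta$
and $2K$ in place of $\gamma'$ and $K'$. Both follow from ours, because
$\gamma'\ge c\bar\alpha M_1\theta$ by \eqref{eq:compare} and $K'\le K/2$ by
Appendix~\ref{app:const}.

\section{Conclusion}
The convergence of the method of \cite{MNPT} comes down to Armijo's rule and a
symmetry among $n+d-1$ Gaussian variables. Computing the mean squared cosine
exactly removes the concentration theorems from the proof and gains a factor of
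order $n/d$.

\paragraph{Limitation and future work}
Like the original analysis, ours uses a single column of $P_k$ and only the
eigenvalue bounds on $H_k$. It therefore shows no benefit from the stored
directions or from the BFGS update. Since Lemma~\ref{lem:cos} is an identity, such
a benefit would have to come from a sharper form of Lemma~\ref{lem:step}.

\appendix
\section{Proofs}\label{app}
Integrating $\nabla f$ along a segment and using Assumption~\ref{asp} gives
\begin{equation}\label{eq:taylor}
  |f(x+s)-f(x)-\nabla f(x)^\top s|\le\tfrac L2\|s\|^2.
\end{equation}
We write $\Delta_k:=\E[f(x_k)-f^*]$ and $G_k:=\E\|\nabla f(x_k)\|$. In both
versions of the method $f(x_k)$ never increases, so
$0\le\Delta_{k+1}\le\Delta_k\le\Delta_0<\infty$.

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Drop the index $k$, and put $g=\nabla f(x)$ and $\delta=v^\top Hv$. By \eqref{eq:P},
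$\|P\|^2\le\operatorname{tr}(P^\top P)\le m$, and by \eqref{eq:H},
$\|Hv\|^2\le M_2\delta$. Hence \eqref{eq:taylor} gives
\begin{equation}\label{eq:model}
  f(x+\alpha s)\le f(x)+\alpha\,g^\top s+\tfrac12\alpha^2mM_2L\,\delta.
\end{equation}
Since $g^\top s=-\delta$, every trial step $\alpha\le2(1-c)/(mM_2L)$ is accepted.
Either $\alpha_k=1$ or $\alpha_k/\beta$ was rejected, so $\alpha_k\ge\bar\alpha$.
The decrease is therefore at least $c\bar\alpha\delta$. Finally
$\delta\ge M_1\|v\|^2\ge M_1(u^\top g)^2$, because $u^\top g$ is the last entry
of $v$. \qed

\subsection{Proof of Lemma~\ref{lem:cos}}\label{app:cos}
The case $g=0$ is trivial. Otherwise we may take $g=e_1$, by scaling and because
$UQ$ has the same law as $Q$ for every orthogonal $U$. Let $r^\top$ be the first
row of $Q$, let $Q'$ consist of the other rows, and put $z=Q'r/\|r\|$. Given $r$,
the vector $z$ is standard Gaussian in $\R^{n-1}$. Hence the $n+d-1$ entries of
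$(r,z)$ are independent $N(0,1)$ variables. Moreover,
\begin{equation}\label{eq:rep}
  QQ^\top e_1=Qr=\|r\|\begin{pmatrix}\|r\|\\ z\end{pmatrix},
  \qquad\text{so}\qquad
  (u^\top e_1)^2=\frac{\|r\|^2}{\|r\|^2+\|z\|^2}.
\end{equation}
By symmetry, each of the $n+d-1$ squares in the denominator has expected share
$1/(n+d-1)$ of their sum. The numerator consists of $d$ of them. \qed

\subsection{Proofs for Exact Subspace Gradient Computation}\label{app:exact}
Take expectations in Lemma~\ref{lem:step}. As $Q_k$ is independent of $x_k$,
Lemma~\ref{lem:cos} applies conditionally on $x_k$ and gives
\begin{equation}\label{eq:key}
  \Delta_k-\Delta_{k+1}\ \ge\ \gamma\,\E\|\nabla f(x_k)\|^2\ \ge\ \gamma\,G_k^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Summing \eqref{eq:key} gives $\sum_{j\ge0}G_j^2\le\Delta_0/\gamma$. Hence $G_k\to0$,
and
\[
  \E\Bigl[\min_{j\le k}\|\nabla f(x_j)\|\Bigr]\le\min_{j\le k}G_j
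  \le\sqrt{\frac{\Delta_0}{\gamma(k+1)}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Each $x_i$ is within $R_0$ of a minimizer. Convexity at $x_i$, and
\eqref{eq:taylor} at a minimizer within $R_0$ of $x_0$, give respectively
\begin{equation}\label{eq:cvx}
  \Delta_i\le R_0G_i,\qquad \Delta_0\le LR_0^2/2.
\end{equation}
We may assume $\Delta_k>0$. Then for $i<k$, by \eqref{eq:key} and \eqref{eq:cvx},
\begin{equation}\label{eq:recip}
  \frac1{\Delta_{i+1}}-\frac1{\Delta_i}
  \ge\frac{\Delta_i-\Delta_{i+1}}{\Delta_i^2}\ge\frac{\gamma}{R_0^2}.
\end{equation}
Summing yields $1/\Delta_k\ge2/(LR_0^2)+\gamma k/R_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
By \eqref{eq:key} and the PL inequality,
$0\le\Delta_{k+1}\le(1-2\sigma\gamma)\Delta_k$. If $\Delta_0=0$ there is nothing to
prove. Otherwise the case $k=0$ shows that $1-2\sigma\gamma\ge0$, and the claim
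follows by induction.
\end{proof}

\subsection{Proofs for Subspace Gradient Approximation by Finite Difference}
Applying \eqref{eq:taylor} with $s=\pm\varepsilon a$ gives
\begin{equation}\label{eq:fd}
  \Bigl|\frac{f(x+\varepsilon a)-f(x-\varepsilon a)}{2\varepsilon}
  -a^\top\nabla f(x)\Bigr|\le\frac{L\varepsilon}{2}\|a\|^2.
\end{equation}
Write $\|X\|_{L^2}:=(\E\|X\|^2)^{1/2}$. The next two lemmas take the places of
Lemmas~\ref{lem:step} and~\ref{lem:cos}.

\begin{lem}\label{lem:fdstep}
Let $D_k:=f(x_k)-f(x_{k+1})\ge0$. On every realization of the finite-difference
method,
\[
  |u_k^\top\nabla f(x_k)|\le\sqrt{\frac{2D_k}{c\bar\alpha M_1}}
  +\bigl(\kappa+\tfrac12\bigr)L\varepsilon_k.
\]
\end{lem}

\begin{proof}
Use the notation of Appendix~\ref{app:step}, where \eqref{eq:model} was derived for
an arbitrary vector $v$. By \eqref{eq:fd}, each entry of $v-P^\top g$ has absolute
value at most $L\varepsilon/2$. In particular
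$|u^\top g|\le\|v\|+L\varepsilon/2$, which settles the case
$\|v\|\le\kappa L\varepsilon$.

Otherwise
$\sqrt\delta\ge\sqrt{M_1}\,\|v\|\ge\sqrt{mM_2}\,L\varepsilon/(1-c)$, and so
\[
  g^\top s=-\delta+(v-P^\top g)^\top Hv
  \le-\delta+\tfrac12\sqrt m\,L\varepsilon\sqrt{M_2\delta}
  \le-\tfrac{1+c}{2}\,\delta.
\]
By \eqref{eq:model}, every trial step $\alpha\le(1-c)/(mM_2L)$ is then accepted.
Thus $\alpha_k\ge\bar\alpha/2$ and $D_k\ge c\bar\alpha M_1\|v\|^2/2$. Inserting this
bound on $\|v\|$ into $|u^\top g|\le\|v\|+L\varepsilon/2$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:fdcos}
Fix $x$ and $\varepsilon>0$. Let $Q$ be as in Lemma~\ref{lem:cos}, and put
$g=\nabla f(x)$ and $u=[Q\nabla_{Q,\varepsilon}f(x)]$. Then
\[
  \|g\|\le\sqrt{2n/d}\;\|u^\top g\|_{L^2}+(n+2)L\varepsilon.
\]
\end{lem}

\begin{proof}
Let $q_1,\dots,q_d$ be the columns of $Q$, and put $\tau=(n+2)L\varepsilon/2$. By
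\eqref{eq:fd},
\[
  w:=Q\nabla_{Q,\varepsilon}f(x)=QQ^\top g+\sum_{i=1}^d\xi_iq_i,
  \qquad |\xi_i|\le\tfrac12L\varepsilon\|q_i\|^2,
\]
where the pairs $(\xi_i,q_i)$ are independent and identically distributed. The
chi-square moments $\E\|q_1\|^4=n(n+2)$ and $\E\|q_1\|^6=n(n+2)(n+4)$ give
$\E\xi_1^2\le\tau^2$ and $\E\|\xi_1q_1\|^2\le(n+2)\tau^2$. For every unit vector
$y$, Cauchy--Schwarz gives $\E[\xi_1\,y^\top q_1]\le\tau$, so
$\|\E[\xi_1q_1]\|\le\tau$. Therefore
\[
  \E\Bigl\|\sum_i\xi_iq_i\Bigr\|^2\le d(n+2)\tau^2+d(d-1)\tau^2=d(n+d+1)\tau^2.
\]
By \eqref{eq:rep},
$\E\|QQ^\top g\|^2=\bigl(d(d+2)+d(n-1)\bigr)\|g\|^2=d(n+d+1)\|g\|^2$.
Since $n+d+1\le2n$ and $\E\|Q^\top g\|^2=d\|g\|^2$, we obtain
\[
  \|w\|_{L^2}\le\sqrt{2nd}\,(\|g\|+\tau),\qquad
  \E[w^\top g]\ge d\|g\|(\|g\|-\tau).
\]
Now $w^\top g=\|w\|\,u^\top g$, so $\E[w^\top g]\le\|w\|_{L^2}\|u^\top g\|_{L^2}$.
It follows that
\[
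  \sqrt{2n/d}\;\|u^\top g\|_{L^2}
  \ge\frac{\|g\|(\|g\|-\tau)}{\|g\|+\tau}\ge\|g\|-2\tau.\qedhere
\]
\end{proof}

Condition on $Q_0,\dots,Q_{k-1}$, and write $\E_k$ for the conditional expectation.
The two lemmas and the triangle inequality in $L^2$ give
$\|\nabla f(x_k)\|\le\sqrt{\E_k[D_k]/\gamma'}+K'\varepsilon_k$. Taking expectations
and using the concavity of the square root, we get
\begin{equation}\label{eq:fdkey}
  G_k\le\sqrt{(\Delta_k-\Delta_{k+1})/\gamma'}+K'\varepsilon_k.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fdnonconvex}]
By \eqref{eq:fdkey},
$G_j^2\le2(\Delta_j-\Delta_{j+1})/\gamma'+2K'^2\varepsilon_j^2$. Average over
$j=0,\dots,k$ and use $\E[\min_{j\le k}\|\nabla f(x_j)\|]\le\min_{j\le k}G_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdconvex}]
The bounds \eqref{eq:cvx} still hold. Put $b_i=\Delta_i-R_0K'\varepsilon$. We may
assume $b_k>0$, so that $LR_0^2/2\ge b_j\ge\dots\ge b_k>0$. For $j\le i<k$,
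\eqref{eq:cvx} and \eqref{eq:fdkey} give $b_i-b_{i+1}\ge\gamma'b_i^2/R_0^2$. As in
\eqref{eq:recip}, this implies $1/b_{i+1}-1/b_i\ge\gamma'/R_0^2$. Hence
$1/b_k\ge2/(LR_0^2)+\gamma'(k-j)/R_0^2$, which is the stated bound. For the last
assertion, take $j=\lfloor k/2\rfloor$ and
$\varepsilon=\sup_{i\ge j}\varepsilon_i=O(1/k)$.
\end{proof}

\subsection{Comparison of the Constants}\label{app:const}
None of the proofs above uses this subsection. It serves only to compare our bounds
with those stated in \cite{MNPT}.

\emph{Every admissible $\mathcal C$ is at least $2$.} By \eqref{eq:rep},
$\|QQ^\top\|\ge\|Qr\|^2/\|r\|^2=\|r\|^2+\|z\|^2$. Take $d=n-1$ and let $n\to\infty$.
By the law of large numbers, $(\|r\|^2+\|z\|^2)/n\to2$ in probability. For
$\mathcal C<2$ the probability that $\|QQ^\top\|\le\mathcal Cn$ would thus tend to
$0$, whereas $1-2e^{-d}\to1$.

\emph{If $c<1/2$, then $K'\le K/2$.} Since $n\ge2$ and $\mathcal C\ge2$, the first
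term in the definition of $K$ gives $L(n+2)\le2nL\le K/4$. Since $1-c>c$ and
$M_2\ge M_1$, the second term gives
\[
  L\sqrt{\frac{2n}{d}}\,\Bigl(\kappa+\frac12\Bigr)
  \le L\,\frac{2n}{d}\,m^2\Bigl(\frac{M_2}{M_1c}+1\Bigr)\le\frac K6.
\]
Adding the two estimates proves the claim.

\end{document}
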